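\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,cite,algorithm,algpseudocode}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\newcommand{\PP}{\mathbb{P}}\newcommand{\QQ}{\mathbb{Q}}\newcommand{\EE}{\mathbb{E}}
\newcommand{\Am}{{\bf A}}\newcommand{\Bm}{{\bf B}}\newcommand{\Gm}{{\bf G}}
\newcommand{\Id}{{\bf I}}\newcommand{\Um}{{\bf U}}\newcommand{\Vm}{{\bf V}}
\newcommand{\av}{{\bf a}}\newcommand{\bv}{{\bf b}}\newcommand{\ev}{{\bf e}}
\newcommand{\gv}{{\bf g}}\newcommand{\hv}{{\bf h}}\newcommand{\nv}{{\bf n}}
\newcommand{\uv}{{\bf u}}\newcommand{\vv}{{\bf v}}\newcommand{\wv}{{\bf w}}
\newcommand{\xv}{{\bf x}}\newcommand{\yv}{{\bf y}}\newcommand{\zv}{{\bf z}}
\newcommand{\onev}{{\bf 1}}\newcommand{\xiv}{\boldsymbol{\xi}}
\newcommand{\Sc}{\mathcal{S}}\newcommand{\Jc}{\mathcal{J}}\newcommand{\Ic}{\mathcal{I}}
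\newcommand{\Nc}{\mathcal{N}}\newcommand{\Rc}{\mathcal{R}}\newcommand{\Ec}{\mathcal{E}}
\newcommand{\SNR}{\mathsf{SNR}}\newcommand{\tp}{\mathsf{T}}
\newcommand{\MI}{M_{\rm I}}\newcommand{\MZ}{M_{\rm Z}}
\newcommand{\PU}{\Pi_{\Um}^{\perp}}\newcommand{\PV}{\Pi_{\Vm}^{\perp}}

\title{Sharp Measurement Thresholds for Sparse Signal Recovery\\
Based on Bit-wise MAP Detection with Arbitrary Priors}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

\begin{abstract}
We study the exact recovery of a binary sparse signal from noisy linear measurements when each index has its own a priori probability. For a uniform prior, linear sparsity and a Gaussian matrix, Chae and Hong stated that $K$ iterations of greedy bit-wise maximum a posteriori (B-MAP) detection succeed with $\mathcal{O}((1+1/\SNR)K\ln N)$ measurements. We replace this scaling law by an explicit threshold $M^\star$ for arbitrary a priori probabilities. An annealed form of B-MAP detection succeeds with $(1+\epsilon)M^\star$ measurements and $\mathcal{O}(\ln\ln N)$ iterations, for every i.i.d.\ sub-Gaussian matrix. Conversely, for Gaussian matrices and under a mild condition on the prior, $(1-\epsilon)M^\star$ measurements are too few for every decoder that uses $o(M/\ln(2+\SNR))$ matrix--vector products. In the setting of Chae and Hong, $M^\star\sim 8K\ln N/\SNR$, which no decoder can improve. For non-uniform priors, $M^\star$ can be of smaller order than the entropy of the signal and can meet the Shannon bound. We also determine the exact threshold of the original greedy algorithm.
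\end{abstract}

\section{Introduction}

Many detection problems ask for the support of a $K$-sparse vector $\xv\in\mathbb{R}^N$ given
\begin{equation}\label{eq:model}
\yv=\Am\xv+\zv,
\end{equation}
where $\Am$ is an $M\times N$ random matrix and $\zv$ is noise. Since an exhaustive search over supports is out of reach, one wants to know how large $M$ must be for a fast algorithm. At high signal-to-noise ratio (SNR), about $2K\ln(N-K)$ Gaussian measurements are enough for LASSO \cite{Wainwright} and for orthogonal matching pursuit (OMP) \cite{Tropp,FR}.

Greedy algorithms can also use a probabilistic model of the signal \cite{Lee}. Chae and Hong \cite{CH} select one index per iteration by a proxy of its a posteriori probability, which they call the B-MAP proxy. Their main theorem \cite[Theorem 2]{CH} concerns a binary signal and a Gaussian matrix, with $K/N$ and $\SNR$ tending to positive constants. It asserts exact recovery in $K$ iterations with
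\begin{equation}\label{eq:CH}
M=\mathcal{O}\big((1+1/\SNR)K\ln N\big),
\end{equation}
and the constant in their derivation is $8$. Their model also allows unequal a priori probabilities $p_j$. Their simulations show a gain from such priors and good behavior on non-Gaussian matrices, but the theorem covers neither.

More is known when no index is favored a priori. Ndaoud and Tsybakov \cite{NT} obtain exact recovery in polynomial time from $\mathcal{O}(K\ln(eN/K)+K\ln N/\SNR)$ measurements. Gao and Zhang \cite{GZ} reach the sharp noise threshold when $M$ exceeds $K$ by a power of $\ln N$. For approximate recovery at sublinear sparsity, the explicit constant in front of $K\ln(N/K)$, which is $2$ at high SNR, is known for thresholding \cite{Bandeira} and for message passing \cite{Takeuchi}. For a dense binary signal and a square matrix, Papailiopoulos \cite{Pap} recently attained the maximum-likelihood threshold in polynomial time.

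For non-uniform priors, the closest work is that of Scarlett, Evans and Dey \cite{SED}, who give information-theoretic bounds and propose prior-weighted versions of LASSO and OMP. Message passing has been studied in the proportional regime \cite{Som}. For finitely many classes of indices and no noise, optimally weighted $\ell_1$-minimization needs the sum of the thresholds of the classes \cite{Oymak,Flinth}. In the sparse limit this sum is $2H$, where $H=\sum_jp_j\ln(1/p_j)$. We know of no sharp threshold for efficient exact recovery in noise under a general prior.

This paper gives such a threshold for binary signals. Sort the probabilities in decreasing order and put
\begin{equation}\label{eq:defs}
\ell_j=\ln\frac1{p_j},\qquad K_j=\sum_{i\ge j}p_i,\qquad K=K_1,\qquad \nu=\frac{K}{\SNR}.
\end{equation}
With $\ln_+u=\max\{\ln u,0\}$, the threshold is $M^\star=\max\{\MI,\MZ\}$, where
\begin{equation}\label{eq:Mstar}
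\MI=2\max_j\ \ell_j(\nu+K_j),\qquad
\MZ=2\nu\max_j\Big(\sqrt{\ln_+K_j}+\sqrt{\ell_j+\ln_+K_j}\Big)^2 .
\end{equation}
The first term comes from interference and the second from noise. Our contributions are the following.
\begin{itemize}
\item An annealed B-MAP algorithm recovers $\xv$ exactly from $(1+\epsilon)M^\star$ sub-Gaussian measurements in $\mathcal{O}(\ln\ln N)$ iterations (Theorem~\ref{thm:ach}).
\item Both constants are optimal: $\MZ$ among all decoders, and $\MI$ among decoders that access a Gaussian matrix through $o(M/\ln(2+\SNR))$ matrix--vector products (Theorem~\ref{thm:conv}).
\item In the setting of \cite{CH}, the bound $8(1+1/\SNR)K\ln N$ is reduced by the factor $1+\SNR$ (Corollary~\ref{cor:unif}). The algorithm of \cite{CH} itself reaches the reduced threshold if and only if $\SNR\le3/(1-K/N)$ in the limit (Theorem~\ref{thm:greedy}).
\item For some priors $M^\star\sim2H/\ln(1+\SNR)$. This is the Shannon bound, and it is below $2H$ by an unbounded factor as $\SNR$ grows (Example~\ref{ex:cap}). Unlike $\ell_1$-minimization, our algorithm uses the known amplitude to obtain this gain.
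\end{itemize}

Several ingredients are borrowed. The iteration is a form of parallel interference cancellation \cite{VA} or iterative hard thresholding \cite{BD}, and gradually lowered thresholds appear in \cite{Ndaoud}. Decoding the easy indices first is the principle of successive decoding with unequal powers \cite{FRG,JB}; here the priors take the role of the powers. The split of the error into an ideal part and a contracting part follows \cite{GZ}. For a uniform prior, $\MZ$ is the threshold of the Gaussian sequence model \cite{Butucea}. Our converse uses Gaussian conditioning \cite{Bolthausen,BM} and is in the spirit of the lower bounds in \cite{SER,CMW}.

Section~\ref{sec:pre} fixes the model and Section~\ref{sec:alg} describes the algorithm. Section~\ref{sec:main} proves the two main theorems. Section~\ref{sec:comp} compares them with \eqref{eq:CH} and with the entropy, and Section~\ref{sec:con} concludes.

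\section{Preliminaries}\label{sec:pre}

\subsection{Notations}
We write $[N]=\{1,\dots,N\}$, $\Sc$ for the support of $\xv$, and $\onev_{\Ic}$ for the indicator vector of a set $\Ic$. The columns of $\Am$ are $\av_j$, and
\[
\Gm=\sqrt M\Am,\qquad \Bm=\Am^\tp\Am-\Id .
\]
The principal submatrix of $\Bm$ on $\Ic$ is $\Bm_{\Ic}$. The symbol $\|\cdot\|$ is the Euclidean or the operator norm, and $\PU$ is the projection onto the orthogonal complement of the columns of $\Um$. Limits are taken as $N\to\infty$, and ``w.h.p.'' means with probability tending to one. Constants $C$ may change from line to line.

\subsection{Problem Formulation}
In \eqref{eq:model}, $\xv\in\{0,1\}^N$, $\Am$ and $\zv\sim\Nc(0,\sigma^2\Id)$ are independent. The decoder knows $\sigma\ge0$ and $p_j=\PP(x_j=1)$. As in \cite{CH}, $\SNR=\EE\|\xv\|^2/\EE\|\zv\|^2$, so that $\nu=M\sigma^2$. All parameters may vary with $N$, subject to the following assumptions.
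\begin{itemize}
\item[(A1)] $1/2\ge p_1\ge\dots\ge p_N\ge N^{-2}$ and $K\to\infty$.
\item[(A2)] The entries of $\Gm$ are i.i.d.\ with a fixed sub-Gaussian law of mean zero and variance one.
\item[(A3)] $M/(K+\ln N)\to\infty$.
\end{itemize}
For independent bits the bounds on $p_j$ cost nothing: a bit with $p_j>1/2$ can be complemented, and w.h.p.\ all bits with $p_j<N^{-2}$ vanish. If $|\Sc|$ is known, a known mean of the entries can be subtracted from $\Am$ and $\yv$. Hence all four ensembles simulated in \cite{CH} satisfy (A2) after centering and scaling.

We put
\[
\theta_j=2\Big(\sqrt{\ln_+K_j}+\sqrt{\ell_j+\ln_+K_j}\Big)^2,\qquad\theta=\max_j\theta_j,\qquad
\phi(\rho,\ell)=\frac{\sqrt\rho}{2}-\frac{\ell}{\sqrt\rho}.
\]
Then $\MZ=\nu\theta$, and direct computation gives
\begin{gather}
\max\{8\ln K,\,2\ell_N\}\le\theta\le15\ln N,\label{eq:theta}\\
\phi(\theta_j,\ell_j)=\sqrt{2\ln_+K_j},\qquad
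\phi(\rho,\ell)-\phi(\rho',\ell)\ge\tfrac12(\sqrt\rho-\sqrt{\rho'})\quad(\rho\ge\rho').\label{eq:phi}
\end{gather}
Since $Np_N\le K$, \eqref{eq:theta} also gives $\theta\ge\ln N$. Thus (A3) follows from $M\ge M^\star$ whenever $\SNR$ is bounded.

We use two standard facts.
\begin{itemize}
\item[(F1)] \cite[Theorem 4.6.1]{Ver} For a fixed set $\Ic$ and $u\ge0$ with $\sqrt{|\Ic|}+u\le\sqrt M$, we have $\|\Bm_\Ic\|\le C(\sqrt{|\Ic|}+u)/\sqrt M$ with probability at least $1-2e^{-u^2}$.
\item[(F2)] The maximum of $n\to\infty$ jointly Gaussian standard variables with correlations at most $\mu=o(1)$ is w.h.p.\ at least $(1-o(1))\sqrt{2\ln n}$. This follows from Slepian's inequality \cite{AT}, by comparison with $\sqrt\mu\,g_0+\sqrt{1-\mu}\,g_i$ for i.i.d.\ standard $g_i$.
\end{itemize}

\section{The Annealed B-MAP Proxy}\label{sec:alg}

For a tentative estimate $\hat\xv$, consider
\begin{equation}\label{eq:stat}
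\hat\xv+\Am^\tp(\yv-\Am\hat\xv)=\xv+\Bm(\xv-\hat\xv)+\Am^\tp\zv .
\end{equation}
If the $j$-th entry $q_j$ of this vector were $x_j+\Nc(0,1/\rho)$, the a posteriori log-odds of $x_j$ would be $\rho(q_j-1/2)-\ell_j$, up to a term of size at most $\ln2$. We use this quantity as the proxy. The Gaussian picture only motivates the definition and is not assumed in the proofs.

The proxy of \cite{CH} weights the correlations by $1/\sigma^2$, so the prior loses all influence as $\sigma\to0$. In our proxy, $1/\rho$ accounts for the remaining interference as well as the noise. Accordingly, $\rho$ starts small and grows geometrically. Index $j$ takes part once $\rho$ slightly exceeds $2\ell_j$, and its decision is revised at every later iteration.

\begin{algorithm}
\caption{Annealed B-MAP}\label{alg}
\begin{algorithmic}[1]
\State {\bf Input:} $\Am$, $\yv$, $\nu$, $\{p_j\}$ and $\epsilon\in(0,1]$.
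\State {\bf Output:} $\hat\xv^{(T)}$.
\State {\bf Initialization:} $\hat\xv^{(0)}=0$, $\Jc_0=\emptyset$, $\eta=\epsilon/8$, $\kappa=\eta^2/32$, $\rho_\star=(1+\epsilon)\theta$, and
\[
r_t=(1+\eta)^{t-1}\min\Big\{\frac{(1-\eta)M}{K+\nu},\rho_\star\Big\},\qquad T=\min\{t:\kappa r_t>\rho_\star\}.
\]
\State {\bf Iteration:} for $t=1,\dots,T$,
\begin{itemize}
\item Set $\rho_t=\min\{r_t,\rho_\star\}$ and $\Jc_t=\{j:\ell_j\le(1-\eta)\rho_t/2\}$.
\item Compute $\gamma_j^{(t)}=\rho_t\big(\hat x_j^{(t-1)}+\av_j^\tp(\yv-\Am\hat\xv^{(t-1)})-\frac12\big)-\ell_j$ for $j\in\Jc_t$.
\item Set $\hat x^{(t)}_j=1$ if $j\in\Jc_t$ and $\gamma_j^{(t)}>0$, and $\hat x_j^{(t)}=0$ otherwise.
\end{itemize}
\end{algorithmic}
\end{algorithm}

An iteration costs $\mathcal{O}(MN)$ operations, as in \cite{CH}. It uses one product with $\Am$ and one with $\Am^\tp$.

\section{Asymptotic Analysis for Exact Support Recovery}\label{sec:main}

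We begin with two technical lemmas. The first shows that non-adaptive interference has the Gaussian tail exponent for every ensemble in (A2).

\begin{lemma}\label{lem:tail}
Let $\hv\in\{0,1\}^N$ be fixed, let $v\ge\nu+\|\hv\|^2$ exceed a large constant, and put $\wv=\Bm\hv+\Am^\tp\zv$. For all $j$, all $s\in[0,1]$ and either sign,
\[
\PP(\pm w_j\ge s)\le\exp\Big(-\frac Mv\Big(\frac{s^2}2-\frac{C}{\sqrt v}\Big)\Big).
\]
\end{lemma}
\begin{IEEEproof}
We have $w_j=M^{-1}\sum_iX_i$ with $X_i=G_{ij}\big((\Gm\hv)_i+\sqrt Mz_i\big)-h_j$. These variables are i.i.d.\ and centered, with variance at most $v+C$. Each is a centered product of two sub-Gaussian variables, so its sub-exponential norm is at most $C\sqrt v$. Expanding the exponential gives
\[
\ln\EE e^{\pm\lambda X_i}\le\lambda^2(v+C)/2+C\lambda^3v^{3/2}\qquad(0\le\lambda\le1/v).
\]
The Chernoff bound with $\lambda=s/v$ proves the claim.
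\end{IEEEproof}

The second lemma shows that a scalar Gaussian channel of strength below $2\ell$ is almost useless for locating bits of probability at most $e^{-\ell}$.

\begin{lemma}\label{lem:scalar}
Fix $\alpha,\eta\in(0,1)$. Let $\xv$ have independent bits with $p_i\le e^{-\ell}$, and let $k,\ell\to\infty$. Let $\hat\xv$ be a randomized function of ${\bf Y}=\sqrt\rho\,\xv+\gv$, where $\gv\sim\Nc(0,\Id)$ and $\rho=2(1-\alpha)\ell$. Then, for large $k$ and $\ell$,
\[
\PP\big(\|\xv\|^2\le2k,\ \|\hat\xv-\xv\|^2\le\|\xv\|^2-\eta k/2\big)\le\exp(-\alpha^2\eta k\ell/300).
\]
\end{lemma}
\begin{IEEEproof}
Clipping does not increase the error, so assume $\hat\xv\in[0,1]^N$. On the event in question, $2\hat\xv^\tp\xv\ge\|\hat\xv\|^2+\eta k/2$. Hence $\|\hat\xv\|^2\le8k$ and $\hat\xv^\tp\xv\ge\eta k/4$. The set $\hat\Sc=\{i:\hat x_i\ge\eta/16\}$ then satisfies $|\hat\Sc|\le2048k/\eta^2$ and $|\hat\Sc\cap\Sc|\ge\eta k/8$. Put $\Ic=\{i:Y_i>\sqrt\rho+\alpha\sqrt\ell/3\}$. One of the sets $\Sc\cap\Ic$ and $\Sc\cap(\hat\Sc\setminus\Ic)$ has at least $\eta k/16$ elements.

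Given $\xv$ with $|\Sc|\le2k$, the first alternative has probability at most $2^{2k}(e^{-\alpha^2\ell/18})^{\eta k/16}$.

Given ${\bf Y}$ and the randomization, the bits are independent. For $i\notin\Ic$,
\[
\PP(x_i=1\mid{\bf Y})\le2e^{-\ell}e^{\sqrt\rho Y_i-\rho/2}\le2e^{-\alpha\ell+\sqrt2\alpha\ell/3}\le2e^{-\alpha\ell/2}.
\]
So the second alternative, together with the bound on $|\hat\Sc|$, has probability at most $2^{2048k/\eta^2}(2e^{-\alpha\ell/2})^{\eta k/16}$. Adding the two bounds proves the lemma.
\end{IEEEproof}

\begin{definition}
The prior is \emph{regular} if there are indices $j=j(N)$ with $K_j\to\infty$ and $\ell_j/\ell_N\to1$. An \emph{$n$-product decoder} knows $\yv$ and the parameters, and accesses $\Am$ only through at most $n$ adaptively chosen products $\Am\vv$ or $\Am^\tp\uv$. It may be randomized, and its computation is unrestricted.
\end{definition}

Regularity says that the least likely indices together carry a diverging expected number of ones. It is needed only for the converse.

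\begin{theorem}\label{thm:ach}
Assume (A1)--(A3) and ${\rm Cov}(x_i,x_j)\le0$ for $i\ne j$. Fix $\epsilon\in(0,1]$. If $M\ge(1+\epsilon)M^\star$, then Algorithm~\ref{alg} returns $\xv$ w.h.p., and $T=\mathcal{O}_\epsilon(\ln\ln N)$.
\end{theorem}

The covariance condition holds for independent bits and for a uniformly random support of size $K$.

\begin{theorem}\label{thm:conv}
Assume (A1)--(A3), independent bits and a regular prior. Fix $\epsilon\in(0,1)$.
\begin{itemize}
\item[(a)] If $M\le(1-\epsilon)\MZ$, every decoder fails w.h.p. The same holds for a uniformly random support of size $K$.
\item[(b)] If $\Am$ is Gaussian, $\sigma>0$ and $M\le(1-\epsilon)\MI$, every $n$-product decoder with $n\ln(2+\SNR)=o(M)$ fails w.h.p.
\end{itemize}
\end{theorem}

At bounded SNR, part (b) covers every method that uses $\mathcal{O}(K)$ products, such as OMP with any prior-dependent selection rule.

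\subsection{Proof of Theorem~\ref{thm:ach}}

By (A3), \eqref{eq:theta} and $M\ge\nu\theta$, we have $r_1\to\infty$ and $M/\rho_\star\to\infty$. The bound on $T$ follows from \eqref{eq:theta}. Let $t_0\le T$ be the first $t$ with $\rho_t=\rho_\star$. Since $(1-\eta)\rho_\star\ge\theta\ge2\ell_N$, we have $\Jc_t=[N]$ for $t\ge t_0$.

Let $\hv^{(t)}$ be $\xv$ with the entries in $\Jc_t$ set to zero, and write $\xv-\hat\xv^{(t)}=\hv^{(t)}+\ev^{(t)}$. Then $\ev^{(t)}\in\{0,\pm1\}^N$ is supported in $\Jc_t$, and $\hv^{(t)}$ is independent of $(\Am,\zv)$. By \eqref{eq:stat}, an index $j\in\Jc_t$ is declared active at iteration $t$ if and only if
\begin{equation}\label{eq:rule}
x_j+w_j^{(t)}+(\Bm\ev^{(t-1)})_j>\tau_j,
\end{equation}
where $\tau_j=\frac12+\ell_j/\rho_t$ and $\wv^{(t)}=\Bm\hv^{(t-1)}+\Am^\tp\zv$. We show that w.h.p.
\begin{equation}\label{eq:claim}
\|\ev^{(t)}\|^2\le D_t:=Ke^{-\kappa r_t}\qquad(1\le t\le T).
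\end{equation}
This proves the theorem, because $\Jc_T=[N]$ and $D_T<Ke^{-\rho_\star}<1$.

\subsubsection{Undecided part}
Let $\Ec$ be the event that $\nu+\|\hv^{(t-1)}\|^2\le M/\rho_t$ for all $t\le T$. It depends only on $\xv$. If $\Jc_{t-1}=[N]$, the inequality holds since $M\ge\nu\rho_\star$. Otherwise let $j$ be the first index outside $\Jc_{t-1}$, so that $\EE\|\hv^{(t-1)}\|^2=K_j$. For $t\ge2$,
\[
\nu+K_j\le\frac{\MI}{2\ell_j}\le\frac{M}{(1+\epsilon)(1-\eta)\rho_{t-1}}\le\frac{(1-\eta)M}{\rho_t},
\]
where we used $\rho_t\le(1+\eta)\rho_{t-1}$ and $1+\eta\le(1+\epsilon)(1-\eta)^2$. For $t=1$ the final bound holds by the choice of $r_1$.

The variance of $\|\hv^{(t-1)}\|^2$ is at most $K_j\le M/\rho_t$. By Chebyshev's inequality, the $t$-th condition fails with probability at most $\rho_t/(\eta^2M)$. Summing over $t\le t_0$ gives $\PP(\Ec^c)=\mathcal{O}_\epsilon(\rho_\star/M)\to0$.

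\subsubsection{Ideal part}
Call $j\in\Jc_t$ \emph{bad at time $t$} if
\[
x_j=0\ \text{ and }\ w^{(t)}_j\ge\tau_j-\kappa,\qquad\text{or}\qquad x_j=1\ \text{ and }\ -w_j^{(t)}\ge1-\tau_j-\kappa .
\]
For $j\in\Jc_t$ we have $1-\tau_j\ge\eta/2>\kappa$, so both levels lie in $[0,1]$. Apply Lemma~\ref{lem:tail} conditionally on $\xv$, with $v=M/\rho_t\ge M/\rho_\star\to\infty$. Since $\rho_t(1-\tau_j)^2=\phi(\rho_t,\ell_j)^2$ and $\rho_t\tau_j^2=\phi(\rho_t,\ell_j)^2+2\ell_j$, we obtain for large $N$, uniformly in $j$ and $t$,
\begin{equation}\label{eq:bad}
\PP(\Ec,\ j\text{ is bad at time }t)\le2p_j\exp\big(-\tfrac12\phi(\rho_t,\ell_j)^2+2\kappa\rho_t\big).
\end{equation}

Let $t\le t_0$. For $j\in\Jc_t$ we have $\frac12\phi(\rho_t,\ell_j)^2\ge\eta^2\rho_t/8=4\kappa\rho_t$. Also $r_t\le(1+\eta)\rho_t$. By Markov's inequality, the probability that $\Ec$ holds and more than $D_t/2$ indices are bad is at most $4e^{-2\kappa\rho_t+\kappa r_t}\le4e^{-\kappa r_t/2}$. The sum of these bounds tends to zero.

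For $t>t_0$ we have $\wv^{(t)}=\Am^\tp\zv$ and $\rho_t=\rho_\star$, so the bad set does not depend on $t$. From \eqref{eq:phi} and $\sqrt{\rho_\star}-\sqrt{\theta_j}\ge\eta\sqrt{\rho_\star}$ we get
\[
\tfrac12\phi(\rho_\star,\ell_j)^2\ge\ln_+K_j+4\kappa\rho_\star .
\]
Moreover,
\[
\sum_j\frac{p_j}{\max\{1,K_j\}}\le\int_0^K\frac{du}{\max\{1,u\}}=1+\ln K .
\]
So \eqref{eq:bad} sums over $j$ to at most $2(1+\ln K)e^{-2\kappa\rho_\star}$, which tends to zero by \eqref{eq:theta}. Thus w.h.p.\ at most $D_t/2$ indices are bad at every time $t$.

\subsubsection{Adaptive part}
Let $t\ge2$ be such that $D:=D_{t-1}\ge1$. Every $j\in\Jc_t$ has $p_j\ge e^{-r_t/2}$, so $|\Jc_t|\le Ke^{r_t/2}$. For large $N$, the number of subsets of $\Jc_t$ of size at most $2D$ is therefore at most
\[
\big(eKe^{r_t/2}/D\big)^{2D}\le e^{2Dr_t}.
\]
This count does not involve $N$, which is the benefit of restricting the decisions to $\Jc_t$. Apply (F1) with $u^2=3Dr_t$. Outside an event of probability $\sum_t2e^{-r_t}\to0$, all such $t$ and all such subsets $\Ic$ satisfy
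\begin{equation}\label{eq:rip}
\|\Bm_\Ic\|^2\le CDr_t/M\le Cr_te^{-\kappa r_{t-1}} .
\end{equation}

We now prove \eqref{eq:claim} by induction. Let $F$ be the number of $j\in\Jc_t$ with $|(\Bm\ev^{(t-1)})_j|>\kappa$. If $\ev^{(t-1)}=0$, as is the case for $t=1$, then $F=0$. Otherwise $1\le\|\ev^{(t-1)}\|^2\le D$. Let $\Ic$ consist of the support of $\ev^{(t-1)}$ and $\min\{F,\lfloor D\rfloor\}$ of the indices counted by $F$. By \eqref{eq:rip}, for large $N$,
\[
\min\{F,\lfloor D\rfloor\}\le C\kappa^{-2}r_te^{-\kappa r_{t-1}}D\le\tfrac12e^{-\kappa\eta r_{t-1}}D=\tfrac12D_t<\lfloor D\rfloor .
\]
Hence $F\le D_t/2$. By \eqref{eq:rule}, an index of $\Jc_t$ that is neither bad nor counted by $F$ is decided correctly. This gives $\|\ev^{(t)}\|^2\le D_t$ and proves Theorem~\ref{thm:ach}.

\subsection{Proof of Theorem~\ref{thm:conv}(a)}

For either maximum in \eqref{eq:Mstar}, take the smaller of a maximizing index and the index in the definition of regularity. This gives an index $j$ with $K_j\to\infty$ that attains the maximum up to a factor $1-o(1)$. In part (a) we may thus assume $\rho:=1/\sigma^2=M/\nu\le(1-\epsilon/2)\theta_j$.

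The vector-wise MAP decoder maximizes the success probability. It is therefore enough to find, w.h.p., a vector with larger a posteriori probability than $\xv$.

By (F1) and (A3), w.h.p.\ all entries of $\Bm$ are $o(1)$ uniformly. Also, w.h.p.\ at least $K_j/2$ indices $i\ge j$ belong to $\Sc$. Given $\Am$ and $\xv$, (F2) shows that w.h.p.\ one of them has $\av_i^\tp\zv\le-(1-o(1))\sqrt{2\ln K_j/\rho}$. Put $\lambda_i=\ln((1-p_i)/p_i)\ge\lambda_j\ge0$. Removing $i$ from the support changes the log-posterior by
\[
\lambda_i-\rho\Big(\av_i^\tp\zv+\frac{\|\av_i\|^2}{2}\Big)\ge\sqrt\rho\,\Big[(1-o(1))\sqrt{2\ln K_j}-(1+o(1))\frac{\sqrt\rho}{2}+\frac{\lambda_j}{\sqrt\rho}\Big].
\]
The bracket decreases in $\rho$. Since $\lambda_j\ge\ell_j-\ln2$ and $\theta_j\to\infty$, it is at least
\[
\phi(\theta_j,\ell_j)-\phi\big((1-\epsilon/2)\theta_j,\ell_j\big)-o(\sqrt{\theta_j}),
\]
which is positive by \eqref{eq:phi}.

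For a uniform support of size $K$, we have $\theta=2(\sqrt{\ln K}+\sqrt{\ln N})^2$. Applying (F2) on $\Sc$ and on its complement gives $i\in\Sc$ and $i'\notin\Sc$ with
\[
(\av_{i'}-\av_i)^\tp\zv\ge(1-o(1))\sqrt{\theta/\rho}>\tfrac12\|\av_{i'}-\av_i\|^2,
\]
because the last expression is $1+o(1)$. Exchanging $i$ for $i'$ then increases the likelihood. This proves part (a).

\subsection{Proof of Theorem~\ref{thm:conv}(b)}

Choose $j$ as above and write $k=K_j\to\infty$, $\ell=\ell_j$ and $\bar s=k+\nu$, so that $M\le(1-\epsilon/2)2\ell\bar s$. If $\nu\ge4k/\epsilon$, then $M\le(1-\epsilon/4)\MZ$ and part (a) applies. Passing to subsequences, we may assume $\nu<4k/\epsilon$. Then
\begin{equation}\label{eq:sizes}
M\le C_\epsilon k\ell,\qquad\ell\to\infty,\qquad n\ln(2+k/\nu)=o(k\ell),
\end{equation}
where $\ell\to\infty$ follows from (A3).

We give the first $j-1$ bits and columns to the decoder and remove them from the problem. After multiplying by $\sqrt M$, the model is $\yv=\Gm\xv+\sqrt\nu\,\boldsymbol{\zeta}$, with $\Gm$ and $\boldsymbol\zeta$ standard Gaussian, $p_i\le e^{-\ell}$ and $\sum_ip_i=k$. We compare the decoder's data with an experiment that can be simulated from the channel of Lemma~\ref{lem:scalar}.

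\subsubsection{Law of the answers}
Fix the decoder's randomness. Call $\Gm\vv$ a forward query and $\Gm^\tp\uv$ a backward query. We count the output as a last forward query and include it in $n$. By Gram--Schmidt, and after discarding redundant queries, the queries of each kind are orthonormal. Let $\Vm$ and $\Um$ collect those made so far, and put
\[
\bv=\Vm^\tp\xv,\qquad\xv_\perp=\PV\xv,\qquad s=\nu+\|\xv_\perp\|^2,\qquad\wv=\PU(\yv-\Gm\Vm\bv)/s .
\]
A new answer is determined by the past and by its \emph{innovation}, which is $\PU\Gm\vv$ or $\PV\Gm^\tp\uv$. Given $\xv$ and the past,
\begin{align}
\PU\Gm\vv&\sim\Nc\big(\beta\wv,\ (1-\beta^2/s)\PU\big),&\beta&=\vv^\tp\xv,\label{eq:fw}\\
\PV\Gm^\tp\uv&\sim\Nc\big(c\,\xv_\perp,\ \PV-\xv_\perp\xv_\perp^\tp/s\big),&c&=\uv^\tp\wv.\label{eq:bw}
\end{align}

To verify this, let $\tilde\Gm=[\Gm,\boldsymbol\zeta]$. Given $\xv$, the past consists of the products of $\tilde\Gm$ with $(\xv,\sqrt\nu)$ and with the columns of $\Vm$ padded by a zero, together with $\tilde\Gm^\tp\Um$. Indeed, $\boldsymbol\zeta^\tp\Um$ is determined because $\nu>0$. The block of $\tilde\Gm$ orthogonal to all these directions on both sides is conditionally standard Gaussian. This follows by induction, since each query reveals one row or column of that block in a basis determined by the past. The vector $(\xv_\perp,\sqrt\nu)$ has squared norm $s$, and $\PU\tilde\Gm$ maps it to $s\wv$. Separating the component along this vector gives \eqref{eq:fw} and \eqref{eq:bw}.

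\subsubsection{Hints and stopping}
Fix $\eta\in(0,\epsilon/24]$ and put $\vartheta^2=\sqrt{k/(n\ell)}$. By \eqref{eq:sizes},
\begin{equation}\label{eq:vt}
n\vartheta^2=o(k),\qquad k/\vartheta^2=o(k\ell).
\end{equation}
When a forward query is chosen, and before it is answered, we record a \emph{hint} $\hat\beta=\beta+\vartheta\xi$ with a fresh standard Gaussian $\xi$. The hints form the vector $\hat\bv=\bv+\vartheta\xiv$. They are not shown to the decoder, so the variables $\xi$ are independent of $\xv$, $\yv$ and all answers.

Let $\Phi=\|\wv\|^2+\sum c^2$, where the sum runs over the past backward queries. We stop the experiment
\begin{itemize}
\item[(i)] before $\yv$ is drawn, if $|\|\xv\|^2-k|>\eta k$;
\item[(ii)] after $\yv$ or an answer, if $\Phi>2M/\bar s$;
\item[(iii)] after a hint, if $\|\bv\|^2>\eta k$, with the new query included in $\bv$.
\end{itemize}
Let $\PP$ be the law of $\xv$ and the stopped record. Before and after every answered query, we have $1-2\eta\le s/\bar s\le1+\eta$.

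A backward query leaves $\Phi$ unchanged. A forward query replaces $s$ by $s'=s-\beta^2$. By \eqref{eq:fw}, it replaces $\wv$ by
\[
\frac{s\wv-\beta\,\PU\Gm\vv}{s'}=\wv+\sqrt\Delta\,\gv,\qquad\Delta=\frac1{s'}-\frac1s,
\]
where $\gv$ is conditionally $\Nc(0,\PU)$. The increment of $\Phi$ thus has conditional mean at most $M\Delta$ and conditional variance at most $2M\Delta^2+4\Delta\Phi$. Since $\sum\Delta\le2/\bar s$, these variances sum to $\mathcal{O}(M/\bar s^2)$. Initially, $s\Phi$ is chi-squared with $M$ degrees of freedom. Doob's maximal inequality now shows that w.h.p., throughout the experiment,
\begin{equation}\label{eq:energy}
\Phi\le M/s+o(M/\bar s)\le(1+3\eta)M/\bar s .
\end{equation}
So stop (ii) has probability $o(1)$, and so does stop (i) by Chebyshev's inequality. A correct output puts $\xv$ in the span of $\Vm$. Hence success implies stop (iii), outside an event of probability $o(1)$.

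Next define
\begin{equation}\label{eq:what}
\hat\wv=\PU(\yv-\Gm\Vm\hat\bv)/\bar s=\frac s{\bar s}\,\wv-\frac{\vartheta}{\bar s}\,\PU\Gm\Vm\xiv,\qquad\hat c=\uv^\tp\hat\wv,
\end{equation}
using the answered queries only. Both can be computed from the record without $\xv$. Let $R$ be the sum of the squared norms of the forward innovations. By \eqref{eq:fw} and the stopping rules,
\[
\EE R\le nM+\eta k\cdot2M/\bar s\le2nM .
\]
At all times $\|\PU\Gm\Vm\|_{\rm F}^2\le R$. Bessel's inequality, applied to each forward innovation, also gives $\sum\|(\Gm\Vm)^\tp\uv\|^2\le R$. Here the sum is over the backward queries, with $\Vm$ taken at the time of each query. Averaging \eqref{eq:what} over $\xiv$ yields, at the times when queries are made,
\begin{equation}\label{eq:mis}
\EE_{\xi}\sum(c-\hat c)^2\ \text{ and }\ \EE_\xi\|\wv-\hat\wv\|^2\ \le\ \frac{8\eta^2M}{\bar s}+\frac{\vartheta^2R}{\bar s^2},\qquad
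\EE_\xi\|\hat\wv\|^2\le\frac{4M}{\bar s}+\frac{\vartheta^2R}{\bar s^2}.
\end{equation}
In the same way, $\EE\sum(\hat c-sc/\bar s)^2\le\vartheta^2\EE R/\bar s^2=o(M/\bar s)$ by \eqref{eq:vt}. With \eqref{eq:energy}, this gives w.h.p.
\[
\sum\hat c^2\le(1+6\eta)M/\bar s\le\rho:=2(1-\epsilon/4)\ell .
\]

At stop (iii), with the new query included, $\|\Vm\hat\bv-\xv\|^2=\|\xv\|^2-\|\bv\|^2+\vartheta^2\|\xiv\|^2$. The last term is $o(k)$ w.h.p. Let $\Ec$ be the event that stop (iii) occurs with $\sum\hat c^2\le\rho$ and $\|\Vm\hat\bv-\xv\|^2\le\|\xv\|^2-\eta k/2$. We have shown that the success probability $P_s$ satisfies
\begin{equation}\label{eq:Ps}
P_s\le\PP(\Ec)+o(1).
\end{equation}

\subsubsection{Reference experiment}
Define $\QQ$ with the same prior, decoder and stopping rules, but with these conditional laws:
\begin{itemize}
\item $\yv\sim\Nc(0,\bar s\Id)$, and each hint is $\Nc(0,\vartheta^2)$;
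\item a forward innovation is $\Nc(\hat\beta\hat\wv,\PU)$;
\item a backward innovation is $\Nc(\hat c\,\xv_\perp,\PV)$.
\end{itemize}
Full answers are rebuilt from the innovations as under $\PP$, and $\hat\wv$ is given by the first expression in \eqref{eq:what}.

We bound the Kullback--Leibler divergence $\mathcal{D}(\PP\|\QQ)$ by the chain rule and the formula
\[
\mathcal{D}\big(\Nc({\bf m},\Sigma)\,\|\,\Nc(\hat{\bf m},\Id)\big)=\tfrac12\|{\bf m}-\hat{\bf m}\|^2+\tfrac12\sum_a(a-1-\ln a),
\]
where $a$ runs over the eigenvalues of $\Sigma$. Note that $a-1-\ln a\le(a-1)^2$ for $a\ge1/2$. The contributions are as follows.
\begin{itemize}
\item The vector $\yv$ contributes at most $\eta^2M$.
\item The hints contribute at most $\EE\sum\beta^2/(2\vartheta^2)\le k/\vartheta^2$.
\item The forward covariances contribute at most $\frac M2\EE\sum(\beta^2/s)^2\le2\eta^2M$, because the answered queries have $\sum\beta^2\le\eta k$.
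\item Each backward covariance has at most one eigenvalue different from one, namely $\nu/s$. Together they contribute at most $\frac n2\ln(1+2k/\nu)$.
\item The backward means contribute at most $k\,\EE\sum(c-\hat c)^2$.
\item The forward means contribute $\frac12\EE\sum\big(\beta^2\|\wv-\hat\wv\|^2+\vartheta^2\|\hat\wv\|^2\big)$.
\end{itemize}
By \eqref{eq:vt}, \eqref{eq:mis} and $\EE R\le2nM$, the last two items are at most $C\eta^2M+o(M)$. With \eqref{eq:sizes}, we conclude that
\begin{equation}\label{eq:KL}
\mathcal{D}(\PP\|\QQ)\le C_\epsilon\eta^2k\ell+o(k\ell),
\end{equation}
where $C_\epsilon$ does not depend on $\eta$.

\subsubsection{Reduction to the scalar channel}
Run the reference experiment without stopping. It depends on $\xv$ only through vectors $\hat c\,\xv+\gv$, where $\gv$ is a fresh standard Gaussian vector and $\hat c$ is determined by the past.

Let ${\bf Z}(\tau)$ be a standard vector Brownian motion with drift $\xv$. By the strong Markov property, these vectors can be realized as $({\bf Z}(\tau+\hat c^2)-{\bf Z}(\tau))/\hat c$, where $\tau$ is the sum of the earlier $\hat c^2$. If $\hat c=0$, we use independent noise. As long as $\sum\hat c^2\le\rho$, only the path on $[0,\rho]$ is used. Given ${\bf Z}(\rho)$, this path is a Brownian bridge whose law does not depend on $\xv$.

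For each $i\le n$, take $\Vm\hat\bv$ after the $i$-th hint, and replace it by zero if there is no such hint or if $\sum\hat c^2$ has exceeded $\rho$. This vector is a randomized function of ${\bf Z}(\rho)/\sqrt\rho=\sqrt\rho\,\xv+\gv$. Lemma~\ref{lem:scalar} with $\alpha=\epsilon/4$ and a union bound over $i$ give
\[
\QQ(\Ec)\le n\exp(-\epsilon^2\eta k\ell/4800).
\]
This exponent is linear in $\eta$, whereas \eqref{eq:KL} is quadratic. By the data-processing inequality,
\[
\PP(\Ec)\le\frac{\mathcal{D}(\PP\|\QQ)+\ln2}{\ln(1/\QQ(\Ec))}\le C_\epsilon\eta+o(1).
\]
Since $\eta$ is arbitrarily small, \eqref{eq:Ps} gives $P_s\to0$. This proves Theorem~\ref{thm:conv}.

\section{Comparisons with the Existing Scaling Laws}\label{sec:comp}

\subsection{Uniform Prior}

\begin{corollary}\label{cor:unif}
Let $p_j=K/N\le1/2$ and assume (A1)--(A3). Then
\[
M^\star=\max\Big\{2\Big(1+\frac1\SNR\Big)K\ln\frac NK,\ \frac{2K}{\SNR}\big(\sqrt{\ln K}+\sqrt{\ln N}\big)^2\Big\},
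\]
and $M\ge(1+\epsilon)M^\star$ suffices to recover any fixed $K$-sparse binary signal w.h.p. If $K/N\to\delta\in(0,1)$ and $\SNR$ tends to a positive constant, then $(8+\epsilon)K\ln N/\SNR$ measurements suffice. With at most $(8-\epsilon)K\ln N/\SNR$ measurements, every decoder fails w.h.p.\ on a uniformly random support.
\end{corollary}
\begin{IEEEproof}
Both maxima in \eqref{eq:Mstar} are attained at $j=1$. By symmetry, Algorithm~\ref{alg} has the same success probability for all supports of size $K$, so Theorem~\ref{thm:ach} applies to each of them. If $K>N/2$, replace $(\xv,\yv)$ by $(\onev-\xv,\Am\onev-\yv)$, which leaves $\nu$ unchanged. In the linear regime, $M^\star\sim\MZ\sim8\nu\ln N$. The last claim is Theorem~\ref{thm:conv}(a); it extends to small $M$ because a decoder may ignore rows.
\end{IEEEproof}

To compare the algorithms themselves, we need the true threshold of the greedy algorithm. The derivation of \eqref{eq:CH} in \cite{CH} multiplies probabilities of dependent events, and it ends with a bound of the form $(1-1/n)^n$, whose limit is $1/e$. The next theorem gives an independent proof of \eqref{eq:CH} with the exact constant.

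\begin{theorem}\label{thm:greedy}
Let $\Am$ be Gaussian and let the support be uniform of size $K$, with equal $p_j$. Let $K/N\to\delta\in(0,1)$ and let $\SNR$ tend to a positive constant. Put
\[
M_{\rm G}=\max\{2(1-\delta+1/\SNR),\ 8/\SNR\}\,K\ln N .
\]
Then \cite[Algorithm 1]{CH} succeeds w.h.p.\ if $M\ge(1+\epsilon)M_{\rm G}$, and fails w.h.p.\ if $M\le(1-\epsilon)M_{\rm G}$.
\end{theorem}
\begin{IEEEproof}
By Corollary~\ref{cor:unif}, we may assume $M>(1-\epsilon)8\nu\ln N$, so that $N/M\to0$. Put $\nv=\Am^\tp\zv$. W.h.p.,
\[
\|\Bm\|=o(1),\quad\|\zv\|^2=\nu+o(K),\quad\|\nv\|^2=o(K),\quad\|\nv\|_\infty\le\sqrt{2\nu\ln N/M}+o(1).
\]
Suppose that all choices so far are correct and that a set $\Rc\subset\Sc$ of size $m$ remains. The proxy of \cite{CH} is then an increasing affine function of
\[
\Gamma_j=\av_j^\tp\wv_m-(\tfrac12-\mu_m)\|\av_j\|^2,
\]
where
\[
\mu_m=\frac{m-1}{N-K+m-2},\qquad\hv_m=(1-\mu_m)\onev_\Rc-\mu_m\onev_{\Sc^c},\qquad\wv_m=\zv+\Am\hv_m .
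\]
Consider the auxiliary run that maximizes $\Gamma_j$ over $\Rc$ only. The algorithm succeeds if and only if no index outside $\Sc$ beats the winner at any step of this run. Let $\bar\av$ be the average of the columns outside $\Sc$. The auxiliary run is determined by $\mathcal{F}=(\Sc,(\av_i)_{i\in\Sc},\zv,\bar\av)$. Given $\Sc$, the Gaussian vectors $\av_j-\bar\av$, $j\notin\Sc$, are independent of $\mathcal F$.

Uniformly in $m$, we have $\|\hv_m\|^2=m(N-K)/(N-K+m)+\mathcal{O}(1/N)$ and $\|\wv_m\|^2=\nu+\|\hv_m\|^2+o(K)$. Averaging $\Am^\tp\wv_m=\hv_m+\Bm\hv_m+\nv$ over $\Sc^c$ gives $\bar\av^\tp\wv_m=-\mu_m+o(1)$. Hence, with $X_{j,m}=(\av_j-\bar\av)^\tp\wv_m$,
\begin{equation}\label{eq:scores}
\Gamma_i=\tfrac12+(\Bm\hv_m+\nv)_i+o(1)\quad(i\in\Rc),\qquad\Gamma_j=-\tfrac12+X_{j,m}+o(1)\quad(j\notin\Sc).
\end{equation}
Fix a small $\eta>0$.

\emph{Sufficiency.} The sets $\Rc$ are nested and $|\mu_m-\mu_{m'}|\le C|m-m'|/N$, so $\|\wv_m-\wv_{m'}\|^2\le C|m-m'|$. The Sudakov--Fernique comparison with a Gaussian random walk \cite{AT} gives $\EE[\max_mX_{j,m}\mid\mathcal F]\le C\sqrt{K/M}=o(1)$. The supremum of a Gaussian process with variances at most $v$ exceeds its mean by $u$ with probability at most $e^{-u^2/(2v)}$ \cite{AT}. A union bound over $j$ therefore shows that, on each of the ranges $m\ge\eta K$ and $m<\eta K$, w.h.p.
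\[
\max_{j,m}X_{j,m}\le\max_m\|\wv_m\|\sqrt{2\ln N/M}+o(1).
\]
The winner's score is at least the average of $\Gamma_i$ over $\Rc$. The average of $\Bm\hv_m$ over $\Rc$ has modulus at most $\|\Bm\|\|\hv_m\|/\sqrt m=o(1)$. The average of $\nv$ is $o(1)$ for $m\ge\eta K$, and it is always at least $-\|\nv\|_\infty$. Up to $o(1)$, the winner thus leads by at least
\[
1-\sqrt{\frac{2(\nu+(1-\delta)K)\ln N}{M}}\qquad\text{or}\qquad1-\sqrt{\frac{2\nu\ln N}{M}}-\sqrt{\frac{2(\nu+\eta K)\ln N}{M}}
\]
on the two ranges, respectively. Both exceed a positive constant if $M\ge(1+\epsilon)M_{\rm G}$ and $\eta$ is small.

\emph{Necessity.} In the remaining case, $M\le(1-\epsilon)2(\nu+(1-\delta)K)\ln N$. Let $\Ic=\{i_1,\dots,i_q\}$ be the first $q=\lfloor\eta K\rfloor$ winners, and write $m=K-t+1$ at step $t$. Then
\[
\sum_{t\le q}\frac{(\Bm\hv_m+\nv)_{i_t}}{1-\mu_m}
=\sum_{t\le q}\Big(\Bm\xv+\frac{\nv-\mu_m\Bm\onev_{\Sc^c}}{1-\mu_m}\Big)_{i_t}-\frac12\Big(\onev_\Ic^\tp\Bm\onev_\Ic-{\rm tr}\,\Bm_\Ic\Big)=o(K),
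\]
because $\Bm\xv$, $\Bm\onev_{\Sc^c}$ and $\nv$ have norm $o(\sqrt K)$ and $1\le1/(1-\mu_m)\le C$. By \eqref{eq:scores}, the smallest of the first $q$ winning scores is at most $1/2+o(1)$.

The step at which it occurs is determined by $\mathcal F$. At that step, $\|\wv_m\|^2\ge\nu+(1-\eta)(1-\delta)K-o(K)$. Given $\mathcal F$, the $X_{j,m}$ are distributed as $\|\wv_m\|(g_j-\bar g)/\sqrt M$, where the $g_j$ are i.i.d.\ standard Gaussian with average $\bar g$. Their maximum is w.h.p.\ $(1+o(1))\|\wv_m\|\sqrt{2\ln N/M}$, which exceeds one by a constant if $\eta$ is small. By \eqref{eq:scores}, a wrong index then wins.
\end{IEEEproof}

Thus $M_{\rm G}/M^\star\to\max\{1,(1+(1-\delta)\SNR)/4\}$, which is unbounded in $\SNR$.

\subsection{Non-uniform Priors}

When $p_1\to0$, the quantity $H=\sum_jp_j\ell_j$ is the entropy of independent bits to first order. We have $\ell_jK_j\le H$ and $\sum_jp_j/(\nu+K_j)\le\ln(1+K/\nu)$. Together with $\ell_j\le\MI/(2(\nu+K_j))$, these give
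\begin{equation}\label{eq:sandwich}
\frac{2H}{\ln(1+\SNR)}\le\MI\le2H+2\nu\ell_N .
\end{equation}
The uniform prior attains the upper bound. The lower bound is the entropy divided by the capacity of the Gaussian channel.

\begin{example}
Let $\sigma=0$ and $K=\sqrt N$. Let $\lceil N^{3/4}\rceil$ indices share the mass $K/2$ equally, and let the other indices share the rest equally. Then $M^\star\sim\frac12K\ln N$. In comparison, $2H\sim\frac34K\ln N$, and the uniform prior has threshold $K\ln N$.
\end{example}

\begin{example}\label{ex:cap}
Let $K,\nu,\Lambda\to\infty$, with $K$ an integer and $\SNR+\ln K=o(\Lambda)$. Take independent bits in classes $i=1,\dots,K$. Class $i$ has $\lceil\exp(\Lambda\nu/(\nu+i))\rceil$ equally likely indices of total mass one. Then $\ln N\sim\Lambda$, and the classes $i\le\sqrt\nu$ show that the prior is regular. At the first index of class $i$ we have $K_j=i$ and $\ell_j=\Lambda\nu/(\nu+i)+o(1)$. Consequently,
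\[
\MI\sim\MZ\sim2\nu\Lambda,\qquad H\sim\nu\Lambda\ln(1+\SNR),\qquad M^\star\sim\frac{2H}{\ln(1+\SNR)},
\]
and (A3) holds at the threshold. Algorithm~\ref{alg} therefore achieves capacity with an i.i.d.\ matrix and equal amplitudes. By Theorem~\ref{thm:conv}(a), it is optimal among all decoders. If $\SNR\to\infty$, it uses $o(H)$ measurements.
\end{example}

\section{Conclusion}\label{sec:con}

We determined the number of measurements at which annealed B-MAP detection recovers a binary signal with arbitrary a priori probabilities. The threshold \eqref{eq:Mstar} sharpens the scaling law of \cite{CH} to an optimal constant. It extends that law to non-uniform priors, sublinear sparsity and sub-Gaussian matrices, and it is attained in $\mathcal{O}(\ln\ln N)$ iterations. The converse for $\MI$ concerns Gaussian matrices and decoders based on matrix--vector products; it is not a lower bound for all polynomial-time algorithms. The regime $M=\mathcal{O}(K)$ and signals with unknown amplitudes are left for future work.

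\begin{thebibliography}{99}
\bibitem{Wainwright} M. J. Wainwright, ``Sharp thresholds for high-dimensional and noisy sparsity recovery using $\ell_1$-constrained quadratic programming (Lasso),'' \emph{IEEE Trans. Inf. Theory}, 2009.
\bibitem{Tropp} J. A. Tropp and A. C. Gilbert, ``Signal recovery from random measurements via orthogonal matching pursuit,'' \emph{IEEE Trans. Inf. Theory}, 2007.
\bibitem{FR} A. K. Fletcher and S. Rangan, ``Orthogonal matching pursuit: A Brownian motion analysis,'' \emph{IEEE Trans. Signal Process.}, 2012.
\bibitem{Lee} N. Lee, ``MAP support detection for greedy sparse signal recovery algorithms in compressive sensing,'' arXiv:1508.00964.
\bibitem{CH} J. Chae and S.-N. Hong, ``Greedy sparse signal recovery algorithm based on bit-wise MAP detection,'' arXiv:1910.12512.
\bibitem{NT} M. Ndaoud and A. B. Tsybakov, ``Optimal variable selection and adaptive noisy compressed sensing,'' arXiv:1809.03145.
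\bibitem{GZ} C. Gao and A. Y. Zhang, ``Iterative algorithm for discrete structure recovery,'' arXiv:1911.01018.
\bibitem{Bandeira} A. S. Bandeira, A. El Alaoui, S. B. Hopkins, T. Schramm, A. S. Wein, and I. Zadik, ``The Franz--Parisi criterion and computational trade-offs in high dimensional statistics,'' in \emph{Proc. NeurIPS}, 2022.
\bibitem{Takeuchi} K. Takeuchi, ``Generalized approximate message-passing for compressed sensing with sublinear sparsity,'' arXiv:2409.06320.
\bibitem{Pap} D. Papailiopoulos, ``Polynomial-time MIMO detection at the maximum-likelihood threshold,'' arXiv:2609.19405.
\bibitem{SED} J. Scarlett, J. S. Evans, and S. Dey, ``Compressed sensing with prior information: Information-theoretic limits and practical decoders,'' \emph{IEEE Trans. Signal Process.}, 2013.
\bibitem{Som} S. Som, L. C. Potter, and P. Schniter, ``On approximate message passing for reconstruction of non-uniformly sparse signals,'' in \emph{Proc. IEEE NAECON}, 2010.
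\bibitem{Oymak} S. Oymak, M. A. Khajehnejad, and B. Hassibi, ``Recovery threshold for optimal weight $\ell_1$ minimization,'' in \emph{Proc. IEEE ISIT}, 2012.
\bibitem{Flinth} A. Flinth, ``Optimal choice of weights for sparse recovery with prior information,'' \emph{IEEE Trans. Inf. Theory}, 2016.
\bibitem{VA} M. K. Varanasi and B. Aazhang, ``Multistage detection in asynchronous code-division multiple-access communications,'' \emph{IEEE Trans. Commun.}, 1990.
\bibitem{BD} T. Blumensath and M. E. Davies, ``Iterative hard thresholding for compressed sensing,'' \emph{Appl. Comput. Harmon. Anal.}, 2009.
\bibitem{Ndaoud} M. Ndaoud, ``Scaled minimax optimality in high-dimensional linear regression: A non-convex algorithmic regularization approach,'' arXiv:2008.12236.
\bibitem{FRG} A. K. Fletcher, S. Rangan, and V. K. Goyal, ``Ranked sparse signal support detection,'' arXiv:1110.6188.
\bibitem{JB} A. Joseph and A. R. Barron, ``Fast sparse superposition codes have near exponential error probability for $R<C$,'' \emph{IEEE Trans. Inf. Theory}, 2014.
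\bibitem{Butucea} C. Butucea, M. Ndaoud, N. A. Stepanova, and A. B. Tsybakov, ``Variable selection with Hamming loss,'' \emph{Ann. Statist.}, 2018.
\bibitem{Bolthausen} E. Bolthausen, ``An iterative construction of solutions of the TAP equations for the Sherrington--Kirkpatrick model,'' \emph{Commun. Math. Phys.}, 2014.
\bibitem{BM} M. Bayati and A. Montanari, ``The dynamics of message passing on dense graphs, with applications to compressed sensing,'' \emph{IEEE Trans. Inf. Theory}, 2011.
\bibitem{SER} M. Simchowitz, A. El Alaoui, and B. Recht, ``Tight query complexity lower bounds for PCA via finite sample deformed Wigner law,'' in \emph{Proc. ACM STOC}, 2018.
\bibitem{CMW} M. Celentano, A. Montanari, and Y. Wu, ``The estimation error of general first order methods,'' arXiv:2002.12903.
\bibitem{Ver} R. Vershynin, \emph{High-Dimensional Probability}. Cambridge University Press, 2018.
\bibitem{AT} R. J. Adler and J. E. Taylor, \emph{Random Fields and Geometry}. Springer, 2007, ch.~2.
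\end{thebibliography}
\end{document}
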